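\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Mean Field LQG Games with a Backward Major Player:\\
Exact Decentralized Equilibria for Large Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic-Gaussian (LQG) game of Huang, Wang and Wu. A major
player controls a backward stochastic differential equation and announces its control.
There are $N$ minor players with nondegenerate noise, whose drifts contain the
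state-average. Each observes only its own state and the noise of the major player. For
Gaussian initial states and all sufficiently large $N$, we construct strategies from
which no player can gain by a deviation based on its own information. Thus $\epsilon=0$
for these deviations, with no restriction on the horizon or on the size of the
coefficients. Against fully informed deviations of a minor player the error is $O(1/N)$,
for any initial law with finite variance. Both results extend to symmetric networks with
small weights and equal self-weights, including regular graphs of large but fixed degree.
For the state-average the gains are analytic in $1/N$. In the Gaussian case their
truncations give finite-dimensional filters with error $O(N^{-2k})$ against
decentralized deviations, for every $k$.
\end{abstract}

\section{Introduction}

In a stochastic large-population system, each agent is affected by an average that it
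cannot observe. Mean field game theory \cite{HMC,LL} replaces this average by its limit.
The resulting strategies are decentralized, and they form an approximate equilibrium of
the finite game. LQG games with a major player were treated in this way by M.~Huang
\cite{H10} and by Nguyen and Huang \cite{NH}. J.~Huang, Wang and Wu \cite{HWW} let the
major player control a backward stochastic differential equation (BSDE), which models a
terminal target or a recursive criterion. Their main theorem gives an $\epsilon$-Nash
equilibrium with $\epsilon=O(1/\sqrt N)$. Further asymptotic results for backward leaders
are in \cite{SW,CS}. For forward games without a major player, Huang and Yang \cite{HY}
obtained $\epsilon=O(1/N)$.

Exact equilibria of finite mean field games are known when the average is observed
\cite{AAM}. They are also known when each agent's information is generated by its own
initial state and its own Brownian motion: see Wang, Zhang, Fu and Liang \cite{WZFL} and,
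with a leader, Cong, Shi and Wang \cite{CSW}. That information is exogenous and says
nothing about the other agents. The strategies of \cite{HWW}, however, are feedbacks of a
state whose drift contains the average. An agent can then learn about the others from its
own trajectory, and its control changes what they learn. This leads to Townsend's
hierarchy of forecasts \cite{To}. Firoozi and Caines \cite{FC} point to this difficulty
when they leave open the finite-population case of their partially observed major-minor
game, which has a different information pattern from ours. Recently Babichenko \cite{Ba}
described linear equilibria of LQG games with endogenous signals as fixed points for
impulse-response kernels, showed that a fixed point withstands nonlinear deviations, and
computed examples numerically.

Here we prove that the game of \cite{HWW}, with nondegenerate noise and Gaussian initial
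states, has an exact decentralized equilibrium for all large $N$. The strategies use the
same observations as those of \cite{HWW}, and a deviation may be any nonlinear functional
of the history of these observations. We assume no short horizon, weak coupling or
solvability of a Riccati equation. For general initial laws and the full deviation class
of \cite{HWW}, the error is $O(1/N)$ for the minor players and zero for the major player.
The proof does not need a mean field limit. It works on symmetric networks whose largest
weight is small, with constants independent of $N$.

Our consistency system is a kernel equation of the type used in \cite{Ba}, and the main
point is that it can be solved. We use three classical devices: disturbance feedback in
the spirit of \cite{YJB}, the control-free observation from proofs of the separation
principle (see \cite{GL}), and the reference probability method of filtering.

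Section 2 describes the game and the information of the players. Section 3 derives and
solves the consistency system. Section 4 contains the equilibrium results, and Section 5
lists what remains open.

\section{Problem formulation}

Fix $T>0$ and $N\ge2$. Let $W_0,W_1,\dots,W_N$ be independent scalar Brownian motions on
a complete probability space $(\Omega,\F,\mathbb P)$. Let $\F^{w_0}_t$ be generated by
$W_0$, and $\F_t$ by all the Brownian motions and the initial states
$x_{10},\dots,x_{N0}$. All filtrations are completed. We write $\U_0$ and $\U_i$,
$1\le i\le N$, for the spaces of square-integrable processes that are progressively
measurable for $\F^{w_0}_t$ and for $\F_t$, respectively.

Let $\Pi=(\pi_{ij})$ be a symmetric $N\times N$ matrix with nonnegative entries, row sums
equal to one and constant diagonal. Put
$$\nu=\max_{i,j}\pi_{ij},\qquad \theta=1-\pi_{ii}.$$
The major player $\A_0$ and the minor players $\A_1,\dots,\A_N$ have the dynamics
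\begin{align}
dx_0&=[A_0x_0+B_0u_0+C_0z_0]dt+z_0dW_0, & x_0(T)&=\xi,\label{major}\\
dx_i&=[Ax_i+Bu_i+D(\Pi x)_i+\alpha x_0]dt+\sigma dW_i, & x_i(0)&=x_{i0}.\label{minor}
\end{align}
Here $x=(x_1,\dots,x_N)^\top$, the coefficients are real constants, and $\xi$ is
square-integrable and $\F^{w_0}_T$-measurable. With $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$,
the costs are
\begin{align}
J_0&=\frac12\E\Big\{\int_0^T\big[Q_0(x_0-x^{(N)})^2+R_0u_0^2\big]dt+H_0x_0^2(0)\Big\},
\label{J0}\\
J_i&=\frac12\E\Big\{\int_0^T\big[Q(x_i-(\Pi x)_i)^2+Ru_i^2\big]dt+Hx_i^2(T)\Big\},
\label{Ji}
\end{align}
where $Q_0,H_0,Q,H\ge0$ and $R_0,R>0$.

The model of \cite{HWW} is the case of \emph{uniform weights} $\pi_{ij}=1/N$, in which
$(\Pi x)_i=x^{(N)}$ and $\nu=1/N$. Averaging over the neighbours in a $d$-regular graph
gives $\nu=1/d$. We use the following assumptions.
\begin{description}
\item[(H1)] The $x_{i0}$ are independent of one another and of the Brownian motions. They
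have means $\mu_i$ and a common variance $v\in[0,\infty)$.
\item[(H2)] $\sigma\ne0$.
\item[(H3)] The $x_{i0}$ are Gaussian; $v=0$ is allowed.
\end{description}

Suppose that $u_0$ and the feedback laws of the other minor players are given. A control
$u_i\in\U_i$ is \emph{decentralized} if it is progressively measurable for
$$\mathcal G^i_t=\sigma\{x_i(s),W_0(s):s\le t\},$$
where $x_i$ is the state that $u_i$ produces. Denote the set of these controls by
$\U_i^d$.

\begin{remark}\label{conv}
\emph{We treat deviations as in the proof of the main theorem of \cite{HWW}. If a minor
player deviates, the others keep their feedback laws. If the major player changes $u_0$,
the $\F^{w_0}_t$-adapted terms in these laws are recomputed from the new $u_0$. So $\A_0$
announces its control, and the equilibrium is of Stackelberg--Nash type. Note also that
$\A_i$ does not observe $W_i$ separately. For $D\ne0$ it could otherwise read $(\Pi x)_i$
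from its drift.}
\end{remark}

\textbf{Problem (I).} For each $u_0\in\U_0$, find decentralized feedback laws such that
each of them minimizes $J_i$ over $\U_i^d$ when the others are kept. Then find
$u_0^*\in\U_0$ that minimizes $J_0$ under this response.

\section{The Optimal Controls and the Consistency Equation System}

A minor player will need the whole history of its state, so we first fix notation for
integral operators. Let $\T=\{\partial\}\cup[0,T]$. The point $\partial$ precedes $0$ and
has unit mass, and $[0,T]$ carries Lebesgue measure. A \emph{kernel} is an element $K$ of
$L^\infty(\T\times\T)$, regarded as an operator on $L^2(\T)$. We write $\|K\|$ for its
supremum norm, $K^\top$ for its transpose, and $(f\otimes g)(t,s)=f(t)g(s)$. Set
$$[K]_+(t,s)=K(t,s)\mathbf 1_{\{t\ne\partial,\ s\le t\}},\qquad \K=\{K:K=[K]_+\}.$$
For $K_1,\dots,K_n\in\K$, integration over a simplex gives
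\begin{equation}\label{volt}
\|K_1\cdots K_n\|\le\frac{T^{n-1}}{(n-1)!}\|K_1\|\cdots\|K_n\|.
\end{equation}
Hence every element of $I+\K$ has an inverse in $I+\K$. Define $\Phi\in\K$ by
$\Phi(t,s)=e^{A(t-s)}$ for $0\le s\le t$, and $\Phi(t,\partial)=e^{At}$. Kernels of the
form $\Phi+\Phi K$ have a well-defined row at every $t$.

An \emph{input} $e$ consists of an initial value $e(\partial)$ and an It\^o process $X$
starting at zero. We put
$$\langle f,e\rangle=f(\partial)e(\partial)+\int_0^Tf\,dX,\qquad
(Ke)(t)=\langle K(t,\cdot),e\rangle .$$
A square-integrable process $h$ is identified with the input $(0,\int_0^\cdot h\,ds)$.
The stochastic Fubini theorem gives $K(K'e)=(KK')e$ for $K'\in\K$. The basic inputs are
$w_i=(x_{i0}-\mu_i,\sigma W_i)$. Under (H1) they are independent and centred. Their
covariance operator $\Sigma$ is multiplication by $v$ at $\partial$ and by $\sigma^2$ on
$[0,T]$.

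Given $u_0$, a \emph{reference pair} consists of $\bar u\in\U_0^N$ and the solution of
\begin{equation}\label{ref}
d\bar x_i=[A\bar x_i+B\bar u_i+D(\Pi\bar x)_i+\alpha x_0]dt,\qquad \bar x_i(0)=\mu_i .
\end{equation}
Put $y=x-\bar x$ and $m=\Pi y$. Then \eqref{minor} reads
\begin{equation}\label{ye}
y_i=\Phi\big(e_i+B(u_i-\bar u_i)\big),\qquad e_i=w_i+Dm_i .
\end{equation}
For $K_i\in\K$ we consider the strategy
\begin{equation}\label{strat}
u_i=\bar u_i+K_ie_i .
\end{equation}
This is a decentralized feedback law. Indeed, with $F_i=K_i(I+BK_i)^{-1}$, it is
equivalent by \eqref{ye} to
$$u_i(t)=\bar u_i(t)+F_i(t,\partial)y_i(0)+\int_0^tF_i(t,s)\big(dy_i(s)-Ay_i(s)ds\big).$$
A player who uses it has $y_i=G_ie_i$, where $G_i=\Phi(I+BK_i)$.

In what follows, $C$ denotes constants that depend only on $A,B,Q,R,H,\sigma,v,T$, on an
upper bound for $|D|$, and on the stated bounds for the kernels.

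\begin{lemma}\label{lest}
Let $\mathbf G={\rm diag}(G_1,\dots,G_N)$ with arbitrary $G_j\in\K$, $\|G_j\|\le g$, and
put $\Gamma[\mathbf G]=\sum_{n\ge1}D^{n-1}(\Pi\mathbf G)^n$. For any vector of inputs
$f$, the equation $m=\Pi\mathbf G(f+Dm)$ has the unique solution $m=\Gamma[\mathbf G]f$.
The entries of $\Gamma[\mathbf G]$ satisfy
\begin{equation}\label{est}
\|\Gamma_{ij}\|\le C\nu,\qquad \sum_j\|\Gamma_{ij}\|\le C,\qquad
\|\Gamma_{ij}-\pi_{ij}G_j\|\le C|D|\nu .
\end{equation}
\end{lemma}
{\it Proof.} By \eqref{volt}, the $(i,j)$ entry of $(\Pi\mathbf G)^n$ has norm at most
$(\Pi^n)_{ij}\,g^nT^{n-1}/(n-1)!$. The matrix $\Pi^n$ has row sums one and entries at
most $\nu$. Summing over $n$ gives \eqref{est} and the convergence of the Neumann series
of $I-D\Pi\mathbf G$. \hfill$\Box$

\medskip
For $\mathbf K=(K_1,\dots,K_N)\in\K^N$, let $\Gamma=\Gamma[\mathbf G]$ with
$G_j=\Phi(I+BK_j)$. If all minor players use \eqref{strat}, we mark the resulting
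processes by a star. By Lemma \ref{lest},
\begin{equation}\label{star}
m^*=\Gamma w,\qquad e^*=w+D\Gamma w,\qquad y_i^*=G_ie_i^* .
\end{equation}
Let $\mathbf G^i$ be $\mathbf G$ with $G_i$ replaced by $\Phi$, and define
\begin{equation}\label{defs}
\left\{\begin{aligned}
&M_i=\Gamma_{ii}[\mathbf G^i],\qquad \Psi_i=\Phi+D\Phi M_i,\qquad \Xi_i=\Psi_i-M_i,\\
&L_i=RK_i+BQ\,\Xi_i^\top G_i+BH\,\Psi_i(T,\cdot)\otimes G_i(T,\cdot),\\
&L_i'=DL_i-BQ\,\Xi_i^\top,\qquad \Theta_{ij}=\mathbf 1_{\{i=j\}}L_i+L_i'\Gamma_{ij},\\
&\mathcal R_i(\mathbf K)=\Theta_{ii}+D\sigma^{-2}\sum_j\Theta_{ij}\Sigma\Gamma_{ij}^\top .
\end{aligned}\right.
\end{equation}
We also set $\Lambda_i=\sum_j[\Theta_{ij}]_+w_j$ and
$$\bar\lambda_i(t)=R\bar u_i(t)+B\,\E\Big[Q\int_t^T\Xi_i(s,t)(\bar x-\Pi\bar x)_i(s)ds
+H\Psi_i(T,t)\bar x_i(T)\,\Big|\,\F^{w_0}_t\Big].$$
The next lemma identifies $\bar\lambda_i+\Lambda_i$ as the gradient of $J_i$.

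\begin{lemma}\label{lvar}
Assume \emph{(H1)} and \emph{(H2)}, and fix $u_0$, $\mathbf K$ and a reference pair. If
$\A_i$ uses $u_i^*+h$ with $h\in\U_i$ and the others keep \eqref{strat}, then
\begin{equation}\label{var}
J_i(u_i^*+h)-J_i(u_i^*)=\E\int_0^T(\bar\lambda_i+\Lambda_i)h\,dt+q_i(h),
\end{equation}
where $q_i$ is a quadratic form with $q_i(h)\ge\frac R2\E\int_0^Th^2dt$. Moreover, for
a.e.\ $t$ and every $f\in L^2(\T)$ that vanishes after $t$,
\begin{equation}\label{cov}
\E\big[\Lambda_i(t)\langle f,e_i^*\rangle\big]
=\big([\mathcal R_i(\mathbf K)]_+\Sigma f\big)(t).
\end{equation}
\end{lemma}
{\it Proof.} By \eqref{ye}, the changes caused by $h$ satisfy
$$\delta y_i=\Phi(Bh+D\delta m_i),\qquad \delta y_j=DG_j\delta m_j\quad(j\ne i),\qquad
\delta m=\Pi\,\delta y .$$
Lemma \ref{lest} for $\mathbf G^i$ shows that this system has a unique solution and that
$\delta m_i=BM_ih$. Therefore $\delta y_i=B\Psi_ih$ and $\delta(y_i-m_i)=B\Xi_ih$.
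Expanding the squares in \eqref{Ji} gives a form $q_i$ as stated and the linear term
$\E\int_0^T\lambda_ih\,dt$, where
$$\lambda_i=Ru_i^*+BQ\,\Xi_i^\top(x^*-\Pi x^*)_i+BH\,\Psi_i(T,\cdot)x_i^*(T).$$
Since $h$ is adapted, we may condition $\lambda_i(t)$ on $\F_t$. The terms containing
$(\bar x,\bar u)$ then give $\bar\lambda_i(t)$. The remaining terms are
$$L_ie_i^*-BQ\,\Xi_i^\top m_i^*=L_iw_i+L_i'm_i^*=\sum_j\Theta_{ij}w_j,$$
and their conditional expectation is $\Lambda_i(t)$. This proves \eqref{var}.

By \eqref{star}, $\langle f,e_i^*\rangle=\langle f,w_i\rangle
+D\sum_j\langle\Gamma_{ij}^\top f,w_j\rangle$, and this variable is $\F_t$-measurable.
So the left side of \eqref{cov} is the value at $t$ of
$\Theta_{ii}\Sigma f+D\sum_j\Theta_{ij}\Sigma\Gamma_{ij}^\top f$. The row $\partial$ of
$\Gamma_{ij}$ is zero, whence $\Gamma_{ij}^\top=\sigma^{-2}\Gamma_{ij}^\top\Sigma$. As
$f$ vanishes after $t$, we obtain \eqref{cov}. \hfill$\Box$

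\medskip
This leads to the \emph{consistency system}
\begin{align}
[\mathcal R_i(\mathbf K)]_+&=0,\qquad 1\le i\le N,\label{C1}\\
\bar\lambda_i&=0,\qquad 1\le i\le N.\label{C2}
\end{align}
Equation \eqref{C1} is deterministic and nonlinear, and it does not involve the major
player. Once $\mathbf K$ is known, \eqref{C2} is a linear equation for $\bar u$.

\begin{theorem}\label{twell}
Assume \emph{(H1)} and \emph{(H2)}. There are $\rho,c>0$, depending only on
$A,B,Q,R,H,\sigma,v,T$ and an upper bound for $|D|$, such that the following holds when
$|D|\nu\le c$.
\begin{description}
\item[(a)] Equation \eqref{C1} has exactly one solution with $\max_i\|K_i\|\le\rho$.
\item[(b)] For every $\mathbf K$ with $\max_i\|K_i\|\le\rho$ and every $u_0\in\U_0$,
exactly one reference pair satisfies \eqref{C2}. It is a bounded linear function of
$(\mu,x_0)\in\mathbb R^N\times\U_0$.
\end{description}
\end{theorem}
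{\it Proof.} Write $\eta=|D|\nu$.

\emph{Step 1: the principal part of \eqref{C1}.} Let $\max_i\|K_i\|$ be bounded. By
\eqref{est}, $\|M_i\|\le C\nu$ and $M_i=(1-\theta)\Phi+O(\eta)$. Hence, in the supremum
norm,
\begin{equation}\label{approx}
\Psi_i=\Phi+O(\eta),\qquad \Psi_i(T,\cdot)=\Phi(T,\cdot)+O(\eta),\qquad
\Xi_i=\theta\Phi+O(\eta).
\end{equation}
Also $\Gamma_{ii}=(1-\theta)G_i+O(\eta)$ and $DL_i\Gamma_{ii}=O(\eta)$, so that
$$L_i'\Gamma_{ii}=-\theta(1-\theta)BQ\,\Phi^\top G_i+O(\eta).$$
The last term of $\mathcal R_i$ is $O(\eta)$, because $\sum_j\|\Theta_{ij}\|\le C$ and
$\|\Gamma_{ij}\|\le C\nu$. Put
$$\Upsilon_\theta=\theta^2Q\,\Phi^\top\Phi+H\,\Phi(T,\cdot)\otimes\Phi(T,\cdot),\qquad
\mathcal L_\theta K=[RK+B^2\Upsilon_\theta K]_+ .$$
Collecting terms and using $G_i=\Phi(I+BK_i)$, we get
\begin{equation}\label{split}
[\mathcal R_i(\mathbf K)]_+=\mathcal L_\theta K_i+B[\Upsilon_\theta]_+
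+\mathcal N_i(\mathbf K),\qquad \|\mathcal N_i(\mathbf K)\|\le C\eta .
\end{equation}
The same bounds hold for complex kernels. On them $\mathcal N_i$ is holomorphic, since
the series in Lemma \ref{lest} consists of continuous polynomials and converges uniformly
on bounded sets.

\emph{Step 2: inversion of $\mathcal L_\theta$.} The operator $\Upsilon_\theta$ is
symmetric and nonnegative. Thus $\mathcal L_\theta\ge R$ on the Hilbert space of
square-integrable $K$ with $K=[K]_+$, and it is invertible there. Let
$\mathcal L_\theta K=F\in\K$. Since $\mathcal L_\theta$ acts column by column,
$\|K(\cdot,s)\|_{L^2}\le\sqrt T\|F\|/R$ for a.e.\ $s$. Inserting this in
$RK=F-B^2[\Upsilon_\theta K]_+$ gives
$$\|K\|\le R^{-1}\big(1+B^2R^{-1}T\|\Upsilon_\theta\|\big)\|F\|.$$
So $\mathcal L_\theta^{-1}$ is bounded on $\K$, uniformly in $\theta\in[0,1]$.

\emph{Step 3: proof of (a).} Let
$\rho=1+\sup_{0\le\theta\le1}\|B\mathcal L_\theta^{-1}[\Upsilon_\theta]_+\|$. By
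\eqref{split}, equation \eqref{C1} is equivalent to
\begin{equation}\label{fix}
K_i=-B\mathcal L_\theta^{-1}[\Upsilon_\theta]_+
-\mathcal L_\theta^{-1}\mathcal N_i(\mathbf K),\qquad 1\le i\le N.
\end{equation}
Use the norm $\max_i\|K_i\|$. The last term is bounded by $C\eta$ on the complex ball of
radius $\rho+1$. By Cauchy's estimate it has Lipschitz constant at most $C\eta$ on the
ball of radius $\rho$. If $C\eta\le\frac12$, the right side of \eqref{fix} is a
contraction of the real ball of radius $\rho$ into itself.

\emph{Step 4: proof of (b).} Equation \eqref{C2} has the form $\mathcal T\bar u=f$, where
$f\in\U_0^N$ is a bounded linear function of $(\mu,x_0)$. The operator $\mathcal T$ maps
$\bar u$ to $\bar\lambda$ computed with $\mu=0$ and $x_0=0$, that is, with
$$d\bar x=[(A+D\Pi)\bar x+B\bar u]dt,\qquad \bar x(0)=0 .$$
Let $\mathcal T_0$ be obtained by replacing $\Xi_i$ by $\theta\Phi$ and $\Psi_i$ by
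$\Phi$. The spectrum of $\Pi$ lies in $[-1,1]$. So \eqref{approx} shows that
$\mathcal T-\mathcal T_0$ has norm at most $C\eta$ on the Hilbert space $\U_0^N$. We have
$\mathcal T_0\bar u=R\bar u+Bp$, where
$$dp=-[Ap+\theta Q(I-\Pi)\bar x]dt+\beta\,dW_0,\qquad p(T)=H\bar x(T).$$
It\^o's formula for $\bar x^\top e^{-D\Pi t}p$ and the symmetry of $\Pi$ give
\begin{align*}
\E\int_0^TB\bar u^\top e^{-D\Pi t}p\,dt
={}&H\,\E\big[\bar x(T)^\top e^{-D\Pi T}\bar x(T)\big]\\
&+\theta Q\,\E\int_0^T\bar x^\top e^{-D\Pi t}(I-\Pi)\bar x\,dt\ \ge\ 0 .
\end{align*}
Hence $\mathcal T_0$ is coercive, with constant $R$, for the inner product
$\E\int_0^Tu^\top e^{-D\Pi t}u'\,dt$. This inner product is equivalent to the usual one
with constants $e^{\pm|D|T}$. After decreasing $c$, the operator $\mathcal T$ is coercive
with constant $R/2$, and the Lax--Milgram theorem proves (b). \hfill$\Box$

\medskip
We can now find the optimal control of the major player.

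\begin{lemma}\label{lmajor}
Under the assumptions of Theorem \ref{twell}, let $\max_i\|K_i\|\le\rho$. Suppose that
the minor players answer each $u_0$ by \eqref{strat}, with the reference pair determined
by \eqref{C2}. Then $J_0$ has a unique minimizer $u_0^*\in\U_0$.
\end{lemma}
{\it Proof.} By \eqref{star}, $y^*$ is centred, independent of $W_0$ and unaffected by
$u_0$. Up to a constant, $J_0$ therefore equals
$$\frac12\E\Big\{\int_0^T\big[Q_0(x_0-\bar x^{(N)})^2+R_0u_0^2\big]dt+H_0x_0^2(0)\Big\}.$$
The linear BSDE \eqref{major} has a unique square-integrable solution, and
$\E\sup_t|x_0(t)|^2$ is bounded by a constant times $\E\xi^2+\E\int_0^Tu_0^2dt$
\cite{PP}. With Theorem \ref{twell}(b), this shows that $x_0$, $x_0(0)$ and $\bar x$ are
continuous affine functions of $u_0$. So $J_0$ is a continuous quadratic functional on
$\U_0$ whose Hessian is at least $R_0$. \hfill$\Box$

\begin{remark}\label{limit}
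\emph{The strategies of \cite{HWW} are recovered by setting $M_i=0$, $\Gamma=0$ and
taking equal means. Then \eqref{C1} becomes $\mathcal L_1K=-B[\Upsilon_1]_+$. Its column
$s$ is the optimality condition for the deterministic regulator with data $A,B,Q,R,H$,
started from the state $1$ at time $s$. The solution is therefore
$$K^{(0)}=-BR^{-1}PG^{(0)},\qquad
G^{(0)}(t,s)=\exp\int_s^t(A-B^2R^{-1}P)dr\quad(s\le t),$$
where $\dot P+2AP-B^2R^{-1}P^2+Q=0$, $P(T)=H$, and $\partial$ is read as $0$. Thus
\eqref{strat} becomes $u_i=\bar u_i-BR^{-1}P(x_i-\bar x_i)$. Equation \eqref{C2} becomes
$\bar u_i(t)=-BR^{-1}He^{A(T-t)}\E[\bar x_i(T)|\F^{w_0}_t]$, which is
$-BR^{-1}(P\bar x+k)$ in the notation of \cite{HWW}.}
\end{remark}

\section{Exact and $\epsilon$-Nash Equilibrium Analysis}

We now show that the consistency system solves Problem (I) for Gaussian initial states.
Deviations are understood as in Remark \ref{conv}.

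\begin{definition}\label{def}
Let $u_0^*\in\U_0$ be given, together with feedback laws of the minor players for each
$u_0\in\U_0$. They form an $\epsilon$-Nash equilibrium against classes
$\mathcal V_i\subset\U_i$ if
\begin{description}
\item[(a)] $\A_0$ cannot lower $J_0$ by more than $\epsilon$ by replacing $u_0^*$ with
another element of $\U_0$;
\item[(b)] for every $u_0\in\U_0$, no minor player $\A_i$ can lower $J_i$ by more than
$\epsilon$ by switching to a control in $\mathcal V_i$.
\end{description}
The equilibrium is exact if $\epsilon=0$.
\end{definition}

Our main result is the following. It is proved after Lemma \ref{lgain}.

\begin{theorem}\label{tmain}
Assume \emph{(H1)}, \emph{(H2)} and $|D|\nu\le c$, with $c$ from Theorem \ref{twell}. Let
the minor players use \eqref{strat} with the solution of \eqref{C1}--\eqref{C2}, and let
$\A_0$ use the control $u_0^*$ of Lemma \ref{lmajor}.
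\begin{description}
\item[(i)] Under \emph{(H3)}, this is an exact equilibrium against the classes $\U_i^d$.
More precisely, for all $u_0\in\U_0$ and $u_i\in\U_i^d$,
$$J_i(u_i)-J_i(u_i^*)\ge\frac R2\,\E\int_0^T|u_i-u_i^*|^2dt .$$
\item[(ii)] With or without \emph{(H3)}, it is a $C\nu$-Nash equilibrium against the full
classes $\U_i$, and the major player cannot gain at all.
\end{description}
The constants $c$ and $C$ do not depend on $N$, $\Pi$, $\mu$ or the data of the major
player.
\end{theorem}

In the model of \cite{HWW} the condition reads $N\ge|D|/c$. It holds for all large $N$
whatever the coefficients, and for all $N\ge2$ when $|D|$ is small. On a $d$-regular
graph it reads $d\ge|D|/c$, and $N$ is arbitrary.

The kernels $K_i$ act on the whole past of $x_i$. For uniform weights, a filter of fixed
dimension achieves any prescribed power of $1/N$.

\begin{theorem}\label{tfin}
Assume \emph{(H1)--(H3)} and uniform weights. There are $K^{(n)}\in\K$, independent of
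$N$, such that for all large $N$ the solution of \eqref{C1} is
$$K_1=\dots=K_N=\sum_{n\ge0}N^{-n}K^{(n)},$$
with convergence in $\K$. Fix $k\ge1$, keep only the terms with $n<k$, and determine the
reference pair and $u_0^*$ from the truncated kernel. For large $N$ this gives an
$O(N^{-2k})$-Nash equilibrium against the classes $\U_i^d$. Its feedback term
$u_i-\bar u_i$ is the output of a linear filter whose dimension is finite and independent
of $N$.
\end{theorem}

The main obstacle in the proofs is that $\mathcal G^i_t$ depends on the deviation. Let
$\mathcal O^i_t$ be generated by the variables $\langle f,e_i^*\rangle$ with $f$
vanishing after $t$. This filtration is fixed. The next lemma shows that no deviation
reveals more about $\Lambda_i$ than $\mathcal O^i_t$ does.

\begin{lemma}\label{linfo}
Assume \emph{(H1)} and \emph{(H2)}. Let $\A_i$ use $u_i\in\U_i^d$ while the others use
\eqref{strat}. Then $\mathcal O^i_t\subset\mathcal G^i_t$, and for a.e.\ $t$
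$$\E[\Lambda_i(t)|\mathcal G^i_t]=\E[\Lambda_i(t)|\mathcal O^i_t].$$
\end{lemma}
{\it Proof.} \emph{Step 1: a control-free observation.} Let $\mathbf G'$ be $\mathbf G$
with $G_i$ replaced by $0$, and let $\Gamma'=\Gamma[\mathbf G']$. Column $i$ of $\Gamma'$
is zero. For any $u_i$ we have $m=\pi_{\cdot i}\,y_i+\Pi\mathbf G'(w+Dm)$, and so
$m=(I+D\Gamma')\pi_{\cdot i}\,y_i+\Gamma'w$. Thus $Dm_i=Sy_i+\zeta$, where
$$S=D\pi_{ii}I+D^2\sum_j\pi_{ji}\Gamma'_{ij},\qquad \zeta=D\sum_{j\ne i}\Gamma'_{ij}w_j .$$
The input
\begin{equation}\label{obs}
o=e_i-Sy_i=w_i+\zeta
\end{equation}
does not depend on $u_i$. Its process part is $Y(t)=\sigma W_i(t)+\int_0^t\zeta\,ds$.
Taking $u_i=u_i^*$ gives $o=(I-SG_i)e_i^*$ with $SG_i\in\K$. By \eqref{volt}, each of $o$
and $e_i^*$ is a causal function of the other. Hence
$\mathcal O^i_t=\sigma\{x_{i0},Y(s):s\le t\}$. For $u_i\in\U_i^d$,
$$dx_i=b\,dt+dY,\qquad b=Ax_i+Bu_i+D(\Pi\bar x)_i+\alpha x_0+Sy_i .$$
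The process $b$ is square-integrable and $\mathcal G^i_t$-progressive. This proves
$\mathcal O^i_t\subset\mathcal G^i_t$. After a change on a $dt\otimes\mathbb P$-null set,
$b$ is a nonanticipative Borel functional of $(x_i,W_0)$.

\emph{Step 2: a reference probability.} Let $\mathcal E$ be generated by the initial
states and the whole Brownian paths of the other minor players, and put
$\mathcal H_t=\F_t\vee\mathcal E$. Then $(W_0,W_i)$ is an $\mathcal H_t$-Brownian motion
and $\zeta$ is $\mathcal H_0$-measurable. Conditioning on $\mathcal H_0$ shows that
$$\ell_t=\exp\Big(-\frac1\sigma\int_0^t\zeta\,dW_i-\frac1{2\sigma^2}\int_0^t\zeta^2ds\Big)$$
is a martingale. Under $d\mathbb Q=\ell_T\,d\mathbb P$, the pair $(W_0,Y/\sigma)$ is an
$\mathcal H_t$-Brownian motion, and $\mathbb Q=\mathbb P$ on $\mathcal H_0$.

We claim that $(x_i,W_0)$ is independent of $\mathcal E$ under $\mathbb Q$. Put
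$$\tau_n=T\wedge\inf\Big\{t:\int_0^tb^2ds\ge n\Big\},\qquad
X^n(t)=x_{i0}+Y(t)+\int_0^{t\wedge\tau_n}b\,ds .$$
By Novikov's criterion and Girsanov's theorem, $(W_0,(X^n-x_{i0})/\sigma)$ is an
$\mathcal H_t$-Brownian motion under the probability $\mathbb Q_n$ defined by
$$\frac{d\mathbb Q}{d\mathbb Q_n}
=\exp\Big(\frac1{\sigma^2}\int_0^{\tau_n}b\,dX^n
-\frac1{2\sigma^2}\int_0^{\tau_n}b^2ds\Big).$$
Moreover $\mathbb Q_n=\mathbb P$ on $\mathcal H_0$, and $x_{i0}$ is independent of
$\mathcal E$. So $(X^n,W_0)$ is independent of $\mathcal E$ under $\mathbb Q_n$. Since
$X^n=x_i$ up to $\tau_n$, both $\tau_n$ and the density above are functionals of
$(X^n,W_0)$. The independence therefore holds under $\mathbb Q$ as well. Almost surely
$X^n=x_i$ on $[0,T]$ for all large $n$, and the claim follows.

\emph{Step 3: Bayes' formula.} We have
$$\E[\Lambda_i(t)|\mathcal G^i_t]
=\frac{\E^{\mathbb Q}[\Lambda_i(t)\ell_t^{-1}|\mathcal G^i_t]}
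{\E^{\mathbb Q}[\ell_t^{-1}|\mathcal G^i_t]}.$$
Because $\sigma W_i=Y-\int_0^\cdot\zeta\,ds$, both $\Lambda_i(t)$ and $\ell_t$ are
$\mathcal O^i_t\vee\mathcal E$-measurable. Under $\mathbb Q$, the $\sigma$-field
$\mathcal E$ is independent of $\mathcal G^i_t\supset\mathcal O^i_t$. So the numerator
and the denominator are $\mathcal O^i_t$-measurable, and the tower property completes the
proof. \hfill$\Box$

\begin{lemma}\label{lgain}
Assume \emph{(H1)} and \emph{(H2)}. Let $\mathbf K\in\K^N$, and let the reference pair
satisfy \eqref{C2}. Put $\hat\Lambda_i(t)=\E[\Lambda_i(t)|\mathcal O^i_t]$. For
$u_i\in\U_i^d$ and $h=u_i-u_i^*$,
\begin{equation}\label{gd}
J_i(u_i)-J_i(u_i^*)\ge\E\int_0^T\Big(\hat\Lambda_ih+\frac R2h^2\Big)dt
\ge-\frac1{2R}\E\int_0^T\hat\Lambda_i^2dt .
\end{equation}
For $u_i\in\U_i$ the same holds with $\Lambda_i$ in place of $\hat\Lambda_i$.
\end{lemma}
{\it Proof.} The statement for $\U_i$ follows from \eqref{var} by completing the square.
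Let $u_i\in\U_i^d$. The control $u_i^*$ is adapted to $\F^{w_0}_t\vee\mathcal O^i_t$, so
$h$ is adapted to $\mathcal G^i_t$ by Lemma \ref{linfo}. By the same lemma, we may
replace $\Lambda_i$ by $\hat\Lambda_i$ in \eqref{var}. \hfill$\Box$

\medskip
\emph{Proof of Theorem} \ref{tmain}. The statements about $\A_0$ follow from Lemma
\ref{lmajor}.

(i) Under (H3), $\Lambda_i(t)$ and the variables $\langle f,e_i^*\rangle$ are jointly
Gaussian and centred. By \eqref{cov} and \eqref{C1}, $\Lambda_i(t)$ is uncorrelated with
those that generate $\mathcal O^i_t$. Hence $\hat\Lambda_i(t)=0$ for a.e.\ $t$, and the
first inequality in \eqref{gd} gives the result.

(ii) By \eqref{C1} and \eqref{est},
$$\big\|[\Theta_{ii}]_+\big\|
=|D|\sigma^{-2}\Big\|\sum_j[\Theta_{ij}\Sigma\Gamma_{ij}^\top]_+\Big\|\le C\nu .$$
For $j\ne i$ we have $\|\Theta_{ij}\|\le C\|\Gamma_{ij}\|$. The $w_j$ are independent, so
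$$\E\Lambda_i^2(t)\le C\Big(\nu^2+\sum_j\|\Gamma_{ij}\|^2\Big)\le C\nu .$$
Now apply Lemma \ref{lgain}. \hfill$\Box$

\medskip
\emph{Proof of Theorem} \ref{tfin}. \emph{Step 1: the series.} Let all $K_i$ equal $K$,
and drop the index $i$ from the kernels. With $\nu=1/N$ and $\hat G=G(I-DG)^{-1}$, the
definitions give
\begin{equation}\label{unif}
\begin{aligned}
&\Gamma_{ij}=\nu\hat G,\qquad M=\nu\big(I-D(\nu\Phi+(1-\nu)G)\big)^{-1}\Phi,\\
&\mathcal R=L+\nu L'\hat G+\nu D\sigma^{-2}(L+L'\hat G)\Sigma\hat G^\top .
\end{aligned}
\end{equation}
By \eqref{volt}, these formulas define a holomorphic function
$\mathcal S(\nu,K)=[\mathcal R]_+$ of complex $\nu$ and $K$. We have
$\mathcal S(0,K)=\mathcal L_1K+B[\Upsilon_1]_+$, and $\mathcal L_1$ is invertible. The
holomorphic implicit function theorem gives a solution $K(\nu)=\sum_n\nu^nK^{(n)}$ of
$\mathcal S=0$ near $\nu=0$. It is real for real $\nu$, and $K^{(0)}$ is the kernel of
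Remark \ref{limit}. For large $N$ we have $\|K(1/N)\|\le\rho$, so $K(1/N)$ is the
solution of Theorem \ref{twell}(a).

\emph{Step 2: the error.} For large $N$ the truncation $K^{[k]}=\sum_{n<k}\nu^nK^{(n)}$
has norm at most $\rho$. Hence Theorem \ref{twell}(b) and Lemma \ref{lmajor} apply to it.
Moreover $\|\mathcal S(\nu,K^{[k]})\|=O(\nu^k)$. With $\bar w=\nu\sum_jw_j$,
$$e_i^*=(w_i-\bar w)+(I+D\hat G)\bar w,$$
and the two terms are uncorrelated. Therefore
$\E\langle f,e_i^*\rangle^2\ge(1-\nu)\|\Sigma^{1/2}f\|_{L^2}^2$. Under (H3),
$\hat\Lambda_i(t)$ is the orthogonal projection of $\Lambda_i(t)$ onto the closed span of
the $\langle f,e_i^*\rangle$ with $f$ vanishing after $t$. By \eqref{cov} and the
Cauchy--Schwarz inequality,
$$\E\hat\Lambda_i^2(t)\le\frac{v+\sigma^2T}{1-\nu}\,\|\mathcal S(\nu,K^{[k]})\|^2
=O(N^{-2k}).$$
The error bound follows from \eqref{gd}.

\emph{Step 3: finite dimension.} Call a kernel \emph{separable} if, on each of the sets
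$\{s\le t\}$ and $\{s>t\}$, it is a finite sum of products $f(t)g(s)$ of bounded
functions. This class is closed under sums, transposition, $[\cdot]_+$ and multiplication
by bounded functions of one variable. It is also closed under composition, as one sees by
splitting the integral at $s$ and $t$.

The class is preserved by $\mathcal L_1^{-1}$. To see this, put
$$V=I-B^2R^{-1}PG^{(0)}=(I+B^2R^{-1}P\Phi)^{-1}.$$
For $h\in L^2(0,T)$ and $y=B\Phi h$, the Riccati equation gives
$$\int_0^T(Qy^2+Rh^2)dt+Hy^2(T)=R\int_0^T(h+BR^{-1}Py)^2dt .$$
This says that $V^\top(R+B^2\Upsilon_1)V=RI$ as forms on $L^2(0,T)$. Row $t$ of
$V^\top F$ involves only the rows $r\ge t$ of $F$, so $[V^\top F]_+=[V^\top[F]_+]_+$ for
every kernel $F$. Consequently
$$\mathcal L_1^{-1}F=R^{-1}V[V^\top F]_+,\qquad F\in\K,$$
which is separable when $F$ is.

At $(\nu,K)=(0,K^{(0)})$, the inverses that occur in $\hat G$ and $M$ both equal
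$I+D\hat G^{(0)}$. Here $\hat G^{(0)}(t,s)=e^{D(t-s)}G^{(0)}(t,s)$ is separable. Compare
the coefficients of $\nu^n$ in $\mathcal S(\nu,K(\nu))=0$. This expresses
$\mathcal L_1K^{(n)}$, by finitely many of the above operations, through $\Phi$,
$\hat G^{(0)}$, $K^{(0)},\dots,K^{(n-1)}$ and kernels of rank one. By induction, every
$K^{(n)}$ is separable.

Thus $K^{[k]}(t,s)=\sum_{l=1}^rf_l(t)g_l(s)$ for $s\le t$, with $r$ independent of $N$.
Then $u_i-\bar u_i=\sum_lf_l\chi_l$, where
$$d\chi_l=g_l(t)\big(dy_i-[Ay_i+B(u_i-\bar u_i)]dt\big),\qquad
\chi_l(0)=g_l(\partial)y_i(0).$$
This is the required filter. \hfill$\Box$

\medskip
For uniform weights, both (H1) and (H3) can be traded for one public number.

\begin{corollary}\label{cor}
Assume \emph{(H2)}, uniform weights and $|D|\le cN$, where $c$ is the constant of Theorem
\ref{twell} for $v=0$. Let $(x_{10},\dots,x_{N0})$ be any square-integrable vector
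independent of the Brownian motions. If $x^{(N)}(0)$ is added to every $\mathcal G^i_t$,
then there is an exact equilibrium against the corresponding classes $\U_i^d$.
\end{corollary}
{\it Proof.} For a deterministic initial vector $\mu$, Theorem \ref{tmain}(i) applies
with $v=0$. The kernels do not depend on $\mu$, and by uniqueness they are all equal. The
reference pair is linear in $(\mu,x_0)$ and equivariant under permutations of the
players. Hence $(\bar x_i,\bar u_i)$ depends on $\mu$ only through $\mu_i$ and
$\frac1N\sum_j\mu_j$. Substituting the random initial vector for $\mu$ therefore gives
admissible laws. Conditionally on this vector, a decentralized deviation is a
decentralized deviation of the game with deterministic initial states. Integrating the
inequality of Theorem \ref{tmain}(i) proves part (b) of Definition \ref{def}. Finally,
$J_0$ is still a continuous quadratic functional of $u_0$ with Hessian at least $R_0$, so
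it has a minimizer. \hfill$\Box$

\medskip
Our last result explains the form of Theorem \ref{tmain}(i). In general the class
$\U_i^d$ cannot be enlarged to $\U_i$ there, and adjusting the coefficients in the
feedback law of \cite{HWW} does not remove the error.

\begin{proposition}\label{prop}
Assume \emph{(H1)}, \emph{(H2)}, uniform weights and $B(DH-\theta Q)\ne0$. Fix $N\ge2$
and $u_0\in\U_0$.
\begin{description}
\item[(a)] If the minor players use \eqref{strat} with a common kernel and any reference
pair, each of them has a profitable deviation in $\U_i$.
\item[(b)] Suppose also that $D\ne0$ and $v>0$. If they use $u_i=\kappa x_i+f$, with
$\kappa$ continuous and deterministic and $f\in\U_0$, each of them has a profitable
deviation in $\U_i^d$.
\end{description}
\end{proposition}
{\it Proof.} (a) Suppose that $\Lambda_i(t)=0$ a.s. Then $\Theta_{ij}(t,s)=0$ for all $j$
and a.e.\ $s\in[0,t]$. By \eqref{defs} and \eqref{unif}, both $(L'\hat G)(t,s)$ and
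$L(t,s)$ vanish for these $s$. A product of two kernels in $\K$ is $O(t-s)$. So, near the
diagonal, $G$, $\hat G$ and $\Psi$ equal $1+O(t-s)$ and $\Xi$ equals $\theta+O(t-s)$.
Also $L(t,r)=BH+O(T-t)$ for $r>t$. For $t$ near $T$ and $2t-T\le s\le t$ we obtain
\begin{align*}
0=(L'\hat G)(t,s)&=\int_t^T\big[DL(t,r)-BQ\,\Xi(r,t)\big]\hat G(r,s)dr\\
&=B(DH-\theta Q)(T-t)+O\big((T-t)^2\big),
\end{align*}
which is impossible. Hence $\E\Lambda_i^2(t)>0$ for a.e.\ $t$ near $T$. Since $\Lambda_i$
and $\bar\lambda_i$ are orthogonal, the linear term in \eqref{var} is not zero. This
proves (a).

(b) These laws have the form \eqref{strat}, with $K=\kappa G$ and
$G(t,s)=\exp\int_s^t(A+B\kappa)dr$. Let $h(t)=\varphi(t)y_i^*(s)$, where $\varphi$ is
bounded, deterministic and zero on $[0,s]$. Then $u_i^*+h=\bar u_i+K'o$ for some
$K'\in\K$, with $o$ from \eqref{obs}. The resulting state satisfies
$y_i=\Phi((I+BK')o+Sy_i)$. So $o$ is a causal function of $y_i$, and $u_i^*+h\in\U_i^d$.
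Suppose that no such deviation is profitable. Then \eqref{var} and continuity in $s$ give
$\E[\Lambda_i(t)y_i^*(s)]=0$ for a.e.\ $t$ and all $s\le t$.

The processes $y_i^*-m_i^*$ and $m_i^*$ are uncorrelated. They solve scalar linear
equations with drift coefficients $A+B\kappa$ and $A+D+B\kappa$. Their variances satisfy
\begin{align*}
\dot V_1&=2(A+B\kappa)V_1+\theta\sigma^2, & V_1(0)&=\theta v,\\
\dot V_2&=2(A+D+B\kappa)V_2+\nu\sigma^2, & V_2(0)&=\nu v .
\end{align*}
Now $\Lambda_i(t)$ is the conditional expectation, given $\F_t$, of a linear functional
of these two processes on $[t,T]$. So
$\Lambda_i(t)=c_1(y_i^*-m_i^*)(t)+c_2m_i^*(t)$ with deterministic $c_1,c_2$ depending on
$t$. By the proof of (a), we can choose $t>0$ with $(c_1,c_2)\ne(0,0)$ and
$$c_1V_1(s)+c_2e^{D(t-s)}V_2(s)=0,\qquad 0\le s\le t .$$
Then $e^{-Ds}V_2(s)/V_1(s)$ is constant on $[0,t]$. Its logarithmic derivative at $s=0$
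equals $D\ne0$, a contradiction. \hfill$\Box$

\section{Conclusion}

With nondegenerate noise and Gaussian initial states, the backward-forward major-minor
game has an exact Stackelberg--Nash equilibrium in decentralized strategies once the
population is large enough. The same holds on symmetric networks with small weights and
constant diagonal, uniformly in the number of players. Against fully informed deviations
the error is at most a constant times the largest weight.

We have not proved existence for a small population with strong coupling, or uniqueness
outside the ball of kernels in Theorem \ref{twell}. For non-Gaussian initial states we
obtain exactness only with uniform weights and a public initial average. Without that
announcement the filtering problem is in general nonlinear. It would also be interesting
to let the state-average enter the BSDE of the major player.

\end{document}
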